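\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{A short proof of global convergence for a modified BFGS-type method in nonconvex multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We give an elementary proof of the global convergence theorem of Yang, Deng and Tang for their modified BFGS-type method (MFQNMO). The two Wolfe conditions force the search directions to tend to zero. A convex combination of the gradients then tends to zero as well, and both assertions of the theorem follow. The proof uses only basic calculus. It removes the hypothesis of Lipschitz gradients and replaces the lower limit in the conclusion by a limit. A separate example shows that the uniform positive lower bound on the BFGS-type matrices cannot be omitted.

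\vspace{8pt}
\noindent{\bf Keywords:} Multiobjective optimization, BFGS-type method, Wolfe conditions, Pareto critical point, Global convergence.

\vspace{8pt}
\noindent{\bf AMS subject classifications:} 90C29, 90C53, 65K05.

\section{Introduction}

This note concerns the problem
\begin{equation}
\min_{x\in\R^n} f(x)=\left(f_1(x),\ldots,f_m(x)\right)^\top, \tag{MOP}\label{MOP}
\end{equation}
in which each $f_i:\R^n\to\R$ is continuously differentiable and need not be convex.

Fliege and Svaiter \cite{FS} extended steepest descent to \eqref{MOP}. Ansary and Panda \cite{AP} studied a quasi-Newton method in which all objectives share one matrix. For nonconvex problems, Prudente and Souza \cite{PS} used a corrected BFGS update, of the kind introduced by Li and Fukushima \cite{LF}, with one matrix per objective. The method MFQNMO of Yang, Deng and Tang \cite{YDT} combines a shared matrix with a correction built from function values. Their main result \cite[Theorem 4.2]{YDT} assumes bounded level sets, Lipschitz gradients and two-sided bounds on the matrices. It asserts that the steepest descent directions satisfy $\liminf_k\|d_{SD}^k\|=0$ and that all accumulation points of the iterates are Pareto critical. Their proof goes through estimates for the update, the trace--determinant theorem of Byrd and Nocedal \cite{BN}, and the vector Zoutendijk condition \cite{LP}.

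The simplest earlier argument that we know is due to Liu, Fan, Tang and Yang \cite[Proposition 4.2 and Theorem 4.3]{LFTY}. It is written for a diagonal method, but applies unchanged to MFQNMO. It bounds the step sizes from below using the Lipschitz constants, compares the optimal values of two subproblems evaluated by duality, and ends by citing the continuity of the steepest descent direction. For Armijo steps, Chen, Li and Yang \cite[Theorem 1]{CLY} had proved a similar theorem by extracting convergent subsequences of the matrices and using a continuity lemma for the variable metric direction.

We work directly with the search direction $d_k$ and the convex combination of gradients $g_k=-B_kd_k$ that the algorithm computes. This has the following advantages:
\begin{itemize}
\item The proof needs no analysis of the update, no bound on the step sizes, no Zoutendijk condition, no duality theorem and no continuity property of a subproblem. It consists of Lemmas \ref{lem:sd} and \ref{lem:descent}, each a short computation, and the proof of Theorem \ref{thm:main}.
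\item It gives $\lim_k\|d_{SD}^k\|=0$ without Lipschitz gradients.
\item Its hypothesis on the matrices cannot be relaxed to positive definiteness and an upper bound, as an explicit example shows.
\end{itemize}

The underlying line search idea is classical. Playing the two step conditions against each other by uniform continuity goes back, for one objective, to Wolfe \cite{W}; see also \cite[Chapter 14]{OR}. The limit $\alpha_k\|d_k\|^2\to0$ appears in \cite{CLY}. So does the passage from $d_k\to0$ to $g_k\to0$, used there to study multipliers once convergence is known. A comparison of $d_{SD}^k$ with $g_k$ occurs in \cite[Lemma 4.3]{YDT}. The point of this note is that these observations alone prove the theorem.

Sect.~\ref{sec:pre} fixes the notation and Sect.~\ref{sec:dir} describes the two directions. Sect.~\ref{sec:main} states the algorithm and proves the theorem. Sect.~\ref{sec:ex} contains the example, on which the proof does not depend, and Sect.~\ref{sec:con} concludes.

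\section{Preliminaries}\label{sec:pre}

Inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. We also write:
\begin{itemize}
\item $[m]=\{1,\ldots,m\}$ and $\Delta_m=\{\lambda\in\R^m:\lambda\geqslant0,\ \sum_i\lambda_i=1\}$.
\item $\D(x,d)=\max_{i\in[m]}\nabla f_i(x)^\top d$, which is continuous in $x$.
\item $C(x)=\{\sum_i\lambda_i\nabla f_i(x):\lambda\in\Delta_m\}$.
\item For symmetric matrices, $A\preceq B$ ($A\prec B$) if $B-A$ is positive semidefinite (definite), and $\|d\|_B^2=d^\top Bd$.
\end{itemize}
An average never exceeds a maximum, so
\begin{equation}\label{avg}
g^\top d\leqslant\D(x,d)\qquad\text{for all } g\in C(x),\ d\in\R^n.
\end{equation}

\begin{definition}\cite{FS}
A point $x^*$ is \emph{Pareto optimal} if no $x$ satisfies $f(x)\leqslant f(x^*)$ and $f(x)\ne f(x^*)$. It is \emph{Pareto critical} if $\D(x^*,d)\geqslant0$ for every $d\in\R^n$.
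\end{definition}

\section{Descent directions for MOPs}\label{sec:dir}

\subsection{The steepest descent direction}

The direction $d_{SD}(x)$ of \cite{FS} is the unique minimizer of $d\mapsto\D(x,d)+\frac12\|d\|^2$.

\begin{lemma}\label{lem:sd}
For every $g\in C(x)$ we have $\|d_{SD}(x)\|\leqslant2\|g\|$.
\end{lemma}

\begin{proof}
Let $d=d_{SD}(x)$. The function being minimized vanishes at $0$, so \eqref{avg} gives $\frac12\|d\|^2\leqslant-\D(x,d)\leqslant-g^\top d\leqslant\|g\|\|d\|$.
\end{proof}

\subsection{The quasi-Newton direction with a shared matrix}

Given a point $x_k$ and a matrix $B_k\succ0$, the direction used in \cite{YDT} is defined by
\begin{equation}\label{dir}
\lambda^k\in\operatorname*{argmin}_{\lambda\in\Delta_m}\frac12\Big\|\sum_{i}\lambda_i\nabla f_i(x_k)\Big\|_{B_k^{-1}}^2,\qquad
g_k=\sum_i\lambda_i^k\nabla f_i(x_k),\qquad d_k=-B_k^{-1}g_k.
\end{equation}
It satisfies the following standard inequality.

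\begin{lemma}\label{lem:descent}
$\D(x_k,d_k)\leqslant-\|d_k\|_{B_k}^2$.
\end{lemma}

\begin{proof}
The function $\frac12\|\cdot\|_{B_k^{-1}}^2$ attains its minimum over the convex set $C(x_k)$ at $g_k$, where its gradient is $-d_k$. Hence $-d_k^\top(\nabla f_i(x_k)-g_k)\geqslant0$ for every $i$, that is, $\nabla f_i(x_k)^\top d_k\leqslant g_k^\top d_k=-\|d_k\|_{B_k}^2$.
\end{proof}

\section{MFQNMO: the algorithm and its convergence}\label{sec:main}

We recall the method of \cite{YDT}.

\begin{algo}[MFQNMO]\label{alg}
Take $x_0\in\R^n$, $B_0\succ0$ and $0<\sigma_1<\sigma_2<1$. For $k=0,1,\ldots$, do the following.
\begin{description}
\item[Step 1.] Obtain $\lambda^k$, $g_k$ and $d_k$ from \eqref{dir}. Stop if $d_k=0$.
\item[Step 2.] Put $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$, where $\alpha_k>0$ is any step size such that
\begin{align}
f_i(x_{k+1})&\leqslant f_i(x_k)+\sigma_1\alpha_k\D(x_k,d_k)\quad\text{for all } i\in[m],\label{W1}\\
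\D(x_{k+1},d_k)&\geqslant\sigma_2\D(x_k,d_k).\label{W2}
\end{align}
\item[Step 3.] Put $\mu_i^k=\nabla f_i(x_{k+1})-\nabla f_i(x_k)$, $y_k=\sum_i\lambda_i^k\mu_i^k$ and $\gamma_k=y_k+m_ks_k$, where
\[
m_k=\max\Big\{-\frac{y_k^\top s_k}{\|s_k\|^2},0\Big\}+\sum_i\lambda_i^k\big(f_i(x_k)-f_i(x_{k+1})\big).
\]
\item[Step 4.] Put
\begin{equation}\label{update}
B_{k+1}=B_k-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}+\frac{\gamma_k\gamma_k^\top}{\gamma_k^\top s_k}.
\end{equation}
\end{description}
\end{algo}

\begin{remark}
If $d_k=0$, then $g_k=0$ and $x_k$ is Pareto critical by \eqref{avg}. The convergence theorem, here as in \cite{YDT}, concerns infinite runs, so we have left out the stopping tolerance. We write $d_{SD}^k=d_{SD}(x_k)$.
\end{remark}

\subsection{Global convergence}

\begin{assumption}\label{A1}
The set $\{x:f(x)\leqslant f(x_0)\}$ is bounded.
\end{assumption}

\begin{assumption}\label{A2}
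There are constants $0<a\leqslant b$ with $aI_n\preceq B_k\preceq bI_n$ for all $k$.
\end{assumption}

The first is Assumption 4.1 of \cite{YDT}, required only at $x_0$. The second is their Assumption 4.2(ii). Its wording in \cite{YDT} does not spell out that the constants are positive and independent of the iterate. We read it in this usual way, as in \cite[Assumption 1]{CLY}. Sect.~\ref{sec:ex} shows that the theorem is false if $a$ may be zero or may depend on the iterate. We do not need the Lipschitz condition \cite[Assumption 4.2(i)]{YDT}.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{A1} and \ref{A2}, every infinite run of Algorithm \ref{alg} has the following properties.

(i)\quad $\lim_{k\to\infty}\|d_{SD}^k\|=0$.

(ii)\quad All accumulation points of $\{x_k\}$ are Pareto critical.
\end{theorem}

\begin{proof}
Lemma \ref{lem:descent} gives $\D(x_k,d_k)\leqslant-a\|d_k\|^2$. Inserting this in \eqref{W1} and \eqref{W2}, we obtain
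\begin{align}
\sigma_1a\|d_k\|\|s_k\|&\leqslant f_i(x_k)-f_i(x_{k+1})\quad\text{for all } i\in[m],\label{long}\\
(1-\sigma_2)a\|d_k\|&\leqslant\frac{\D(x_{k+1},d_k)-\D(x_k,d_k)}{\|d_k\|}\leqslant\max_{i\in[m]}\|\nabla f_i(x_{k+1})-\nabla f_i(x_k)\|.\label{short}
\end{align}
By \eqref{long} all objectives decrease, so the iterates stay in a closed ball by Assumption \ref{A1}. Hence $f_1(x_k)$ converges, and \eqref{long} gives $\|d_k\|\|s_k\|\to0$.

Let $\varepsilon>0$. The gradients are uniformly continuous on the ball, so by \eqref{short} there is $\delta>0$ such that $\|d_k\|\geqslant\varepsilon$ implies $\|s_k\|\geqslant\delta$. For such $k$ we have $\|d_k\|\|s_k\|\geqslant\varepsilon\delta$, which can happen only finitely often. Thus $d_k\to0$, and
\[
\|g_k\|=\|B_kd_k\|\leqslant b\|d_k\|\to0.
\]

Lemma \ref{lem:sd} now gives (i). If $x_{k_j}\to x^*$, then \eqref{avg} gives, for every $d\in\R^n$,
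\[
\D(x^*,d)=\lim_{j\to\infty}\D(x_{k_j},d)\geqslant\lim_{j\to\infty}g_{k_j}^\top d=0,
\]
which is (ii).
\end{proof}

The strictly convex case \cite[Theorem 4.3]{YDT} follows by the usual argument, again without Lipschitz gradients.

\begin{corollary}
If, in addition, every $f_i$ is strictly convex, then $\{x_k\}$ converges to a Pareto optimal point.
\end{corollary}

\begin{proof}
The bounded sequence $\{x_k\}$ has an accumulation point $x^*$, which is Pareto critical. For each $x\ne x^*$ there is thus an $i$ with $\nabla f_i(x^*)^\top(x-x^*)\geqslant0$, and then $f_i(x)>f_i(x^*)$ by strict convexity. So $x^*$ is Pareto optimal and is the only point where $f$ takes the value $f(x^*)$. By monotonicity, $f$ takes this value at every accumulation point. Hence $x_k\to x^*$.
\end{proof}

\subsection{Comparison with the earlier proofs}

Table \ref{tab} lists the steps that have been removed. In their place we use the uniform continuity of a continuous function on a ball, together with \eqref{avg} and its consequence Lemma \ref{lem:sd}. All three proofs use the inequality of Lemma \ref{lem:descent}.

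\begin{table}[ht]
\centering
\caption{Ingredients of the three proofs.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
Ingredient & \cite{YDT} & \cite{LFTY} & This note\\
\midrule
Estimates for $\gamma_k$ and the Byrd--Nocedal theorem & yes & no & no\\
Zoutendijk condition & yes & no & no\\
Lipschitz gradients and a lower bound on $\alpha_k$ & yes & yes & no\\
Comparison of two optimal values by duality & yes & yes & no\\
Continuity of $x\mapsto d_{SD}(x)$ & yes & yes & no\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The argument in \cite{YDT} selects one subsequence along which $d_{SD}^k\to0$, so as written it produces one critical accumulation point. The proof above covers all of them, as does that of \cite{LFTY}. In return for its Lipschitz hypothesis, \cite{LFTY} also obtains an explicit decrease per iteration, which the theorem does not require.
\end{remark}

\section{An example without the uniform lower bound}\label{sec:ex}

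This section justifies our reading of the hypothesis on the matrices. Failures under Wolfe steps are known for the unmodified scalar BFGS method \cite{Dai} and for vector conjugate gradient methods \cite{LP26}. The following example is built for the update \eqref{update}.

\begin{proposition}\label{prop:ex}
Let $0<\sigma_1<\sigma_2<1$. There are $f:\R^2\to\R^2$ with Lipschitz gradients and bounded level sets, a constant $b$, and a run of Algorithm \ref{alg} with $0\prec B_k\preceq bI_2$ for all $k$, such that $\|d_{SD}^k\|\geqslant1$ for all $k$ and $\{x_k\}$ converges to a point that is not Pareto critical.
\end{proposition}

\begin{proof}
Put $t=\sigma_2$ and $\kappa=(1-t)/t^2$. For $k\in\mathbb Z$, let $J_k=[t^{k+1},t^k]$, an interval of length $\ell_k=(1-t)t^k$. Let $e_1,e_2$ be the standard basis of $\R^2$.

\emph{The objectives.} For $i=1,2$, let $h_i:\R\to\R$ be the odd continuous function that equals $t^k$ on $J_k$ when $k\equiv i\pmod 2$ and is affine on each remaining $J_k$. On such a remaining interval it rises from $t^{k+1}$ to $t^{k-1}$, with slope $(1+t)/t$. So $h_i$ is Lipschitz, and $h_i(u)\geqslant u$ for $u\geqslant0$.

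For $k\geqslant0$, let $w_k=\prod_{j\geqslant k}(1+\ell_j^2/t)$. Then $w_k\downarrow1$ and
\begin{equation}\label{wk}
w_k-w_{k+1}=\ell_k^2w_{k+1}/t.
\end{equation}
Define $w(u)=1$ for $u\leqslant0$, $w(u)=w_0$ for $u\geqslant1$, and
\[
w(u)=w_{k+1}+(w_k-w_{k+1})\sin^2\frac{\pi(u-t^{k+1})}{2\ell_k}\qquad\text{for } u\in J_k,\ k\geqslant0.
\]
The derivative $w'$ vanishes at the ends of each $J_k$, and $|w''|\leqslant\pi^2w_0/(2t)$ inside by \eqref{wk}. Hence $w$ is continuously differentiable, and $w$ and $w'$ are bounded and Lipschitz. Set
\[
f_i(u,v)=\int_0^uh_i(r)\,dr+w(u)\sin v+\frac{v^2}{2},\qquad i=1,2.
\]
The gradients are Lipschitz, and the level sets are bounded because $f_i(u,v)\geqslant\frac12(u^2+v^2)-w_0$. Moreover, $\nabla f_i(u,0)=(h_i(u),w(u))^\top$.

\emph{The run.} Let $p_k=(t^k,w_k)^\top$. We show by induction that
\begin{equation}\label{run}
x_k=t^ke_1,\qquad B_k=e_2e_2^\top+\kappa p_kp_k^\top
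\end{equation}
is a run of Algorithm \ref{alg}, with the case $k=0$ as initial data. These matrices are positive definite and bounded.

Assume \eqref{run} at step $k$. Let $i\in\{1,2\}$ have the parity of $k$, and let $j$ be the other index. Then
\[
\nabla f_i(x_k)=p_k,\qquad\nabla f_j(x_k)=p_k+(t^{k-1}-t^k)e_1,\qquad B_ke_1=\kappa t^kp_k.
\]
Since $e_1^\top B_k^{-1}p_k=1/(\kappa t^k)>0$, the function $c\mapsto\|p_k+ce_1\|_{B_k^{-1}}^2$ is strictly increasing for $c\geqslant0$. Therefore
\[
\lambda_i^k=1,\qquad g_k=p_k,\qquad d_k=-\frac{e_1}{\kappa t^k},\qquad\D(x_k,d_k)=-\frac1\kappa.
\]

Take $\alpha_k=\kappa t^k\ell_k$, so that $s_k=-\ell_ke_1$ and $x_{k+1}=t^{k+1}e_1$. The objective $f_i$ decreases by $t^k\ell_k=-\alpha_k\D(x_k,d_k)$, and $f_j$ decreases by $\frac12(t^{k-1}+t^{k+1})\ell_k\geqslant t^k\ell_k$. This gives \eqref{W1}. Also $\D(x_{k+1},d_k)=-t/\kappa=\sigma_2\D(x_k,d_k)$, which gives \eqref{W2}.

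Because $h_i$ is constant on $J_k$, the vector $y_k=(w_{k+1}-w_k)e_2$ is orthogonal to $s_k$. So $m_k=t^k\ell_k$, and \eqref{wk} yields
\[
\gamma_k=-\frac{\ell_k^2}{t}\,p_{k+1},\qquad\gamma_k^\top s_k=t^k\ell_k^3.
\]
The update \eqref{update} thus subtracts $\kappa p_kp_k^\top$ and adds $\kappa p_{k+1}p_{k+1}^\top$. This proves \eqref{run} at step $k+1$.

\emph{The limit.} We have $x_k\to0$ and $\nabla f_1(0)=\nabla f_2(0)=e_2$, so the limit is not Pareto critical. Both gradients at $x_k$ have second coordinate $w_k$. The problem defining $d_{SD}^k$ therefore separates by coordinates, and the second coordinate of $d_{SD}^k$ is $-w_k$. Hence $\|d_{SD}^k\|\geqslant1$.
\end{proof}

\begin{remark}
In this run $\alpha_k\to0$. The proof of \cite[Proposition 4.2]{YDT} uses a positive lower bound on $\alpha_k$ that is independent of $k$. That is where the original argument implicitly relies on $a>0$.
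\end{remark}

\section{Conclusion}\label{sec:con}

The global convergence theorem for MFQNMO follows from inequalities \eqref{long} and \eqref{short}.

(1) The first makes $d_k$ eventually small when the step is long, and the second makes it small when the step is short. Criticality follows because $-B_kd_k$ is a convex combination of the gradients.

(2) The update formula plays no role, so the proof applies to any matrices satisfying Assumption \ref{A2}. The local rate statements of \cite[Sect.~4.2]{YDT} are separate claims and are not treated here.

(3) By Proposition \ref{prop:ex}, the correction by function values does not by itself ensure convergence. We have not determined whether the upper bound on $B_k$ can be removed.

\end{document}
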